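# The Complexity of Robust Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit looks for the low-dimensional view of a data set that maximizes an index, such as a robust scale or a measure of non-normality. Worst-case guarantees are known for only a few indices. This paper determines what polynomial-time algorithms can achieve for *every* index and every fixed projection dimension, up to an arbitrarily small perturbation of the projected distribution. Our first result is a single algorithm, based on semidefinite programming, that does not need to know the index. Our second result shows that improving on this algorithm is NP-hard. In particular, it is NP-hard to distinguish data that hide any prescribed picture from data whose views are all nearly Gaussian. We also compute the thresholds for three high-breakdown versions of robust PCA.

## 1. Introduction

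Projection pursuit, developed in 1974 by Friedman and Tukey [9], explores high-dimensional data by optimizing a numerical index over low-dimensional projections [13]. When the index is the variance, the method is principal component analysis. A robust scale gives projection-pursuit PCA [17], while other indices seek clusters or departures from normality.

These optimization problems are not convex, and they are almost always attacked with heuristics. McCoy and Tropp [18] gave a rigorous algorithm for one robust scale, the mean absolute deviation. Their approximation ratio $\sqrt{2/\pi}$ is optimal [4]. Both results rely on the scale being a norm, and a norm has breakdown point zero. Most indices that statisticians recommend are neither norms nor sums over the observations.

This work treats all indices at once. We introduce a family of elementary probability models, and we show that they are the only obstructions to efficient projection pursuit.

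### 1.1. The Data Model

Let $X$ be a rational $n\times p$ matrix whose rows $x_i$ have norm at most $\Lambda\ge2$. Throughout, *polynomial time* means polynomial in $\Lambda$ and the size of $X$. Fix a projection dimension $T$. Each $p\times T$ matrix $V$ with $\|V\|\le1$ gives a *view* of the data, namely the empirical law
$$\mathcal L(X,V)=\frac1n\sum\nolimits_i\delta_{V^*x_i}.$$
When $T=1$ and the index is a scale, maximizing over the ball is the same as maximizing over the sphere. In general, appending $T$ zero columns to $X$ makes every view attainable with orthonormal columns.

We compare laws on $\mathbb R^T$ with the metric
$$\operatorname{dist}(\mu,\nu)=\inf_{Y\sim\mu,\;Y'\sim\nu}\mathbb E\,\|\vartheta(Y)-\vartheta(Y')\|,\qquad \vartheta(y)=\frac{y}{1+\|y\|}.$$
This metric induces the weak topology, which is the natural one for robust statistics. Corrupting an $\varepsilon$-fraction of the observations moves each view by at most $2\varepsilon$.

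### 1.2. Gaussian Models

Take $T=1$ for a moment. Imagine observations of the form $(M,Dx)$, where $M$ and $D$ are scalars and $x$ is high-dimensional noise. If the noise looks Gaussian in every direction, the views are the laws of $aM+bDG$, where $G$ is standard normal and $a^2+b^2\le1$. If one hidden direction of the noise carries another variable $Z$, there is an additional view $a_0M+b_0DZ$.

In general, a *Gaussian model* consists of finitely valued random elements $M,Z\in\mathbb R^T$ and $D\in\mathbb R^{T\times T}$, together with fixed $T\times T$ matrices $A_0,B_0$, such that
$$\mathbb E[Z\mid M,D]=0,\qquad \mathbb E[ZZ^*\mid M,D]\preceq \mathbf I,\qquad A_0^*A_0+B_0^*B_0\preceq \mathbf I.$$
Its *planted law* is the law of $A_0^*M+B_0^*DZ$. Its *null laws* are the laws of
$$A^*M+\sum_{s=1}^{T^2}B_s^*DG_s,\qquad\text{where}\quad A^*A+\sum_{s=1}^{T^2}B_s^*B_s\preceq \mathbf I.\tag{1.1}$$
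Here the $G_s$ are standard normal vectors, independent of each other and of $(M,D)$. The null laws of a model form a compact set.

### 1.3. A Dichotomy

Let $\mathcal A$ and $\mathcal B$ be disjoint open sets of laws, which we regard as the interesting and the uninteresting views. The problem $\mathrm{PP}_\varepsilon(\mathcal A,\mathcal B)$ is to distinguish two cases.

- **Yes:** some view of $X$ is at distance at least $\varepsilon$ from the complement of $\mathcal A$.
- **No:** every view of $X$ is at distance at least $\varepsilon$ from the complement of $\mathcal B$.

A Gaussian model *separates* $\mathcal A$ from $\mathcal B$ if its planted law lies in $\mathcal A$ and all its null laws lie in $\mathcal B$.

**Theorem 1.1.** *If some Gaussian model separates $\mathcal A$ from $\mathcal B$, then $\mathrm{PP}_\varepsilon(\mathcal A,\mathcal B)$ is NP-hard for all sufficiently small $\varepsilon>0$. Otherwise, it can be solved in randomized polynomial time for every $\varepsilon>0$.*

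For a continuous index $\Phi$, we obtain the whole approximation curve. Write $\operatorname{opt}(X)=\max_V\Phi(\mathcal L(X,V))$, and define
$$\mathrm{ALG}_\Phi(c)=\inf\Big\{\max_{\nu\text{ null}}\Phi(\nu)\;:\;\text{Gaussian models with }\Phi(\text{planted law})\ge c\Big\}.$$

**Theorem 1.2.** *Let $\Phi$ be uniformly continuous with respect to $\operatorname{dist}$, and fix $c$ and $\varepsilon>0$.*

1. *Whenever $\operatorname{opt}(X)\ge c+\varepsilon$, a randomized polynomial-time algorithm finds a view with index at least $\mathrm{ALG}_\Phi(c)-\varepsilon$.*
2. *If $\mathrm{ALG}_\Phi(c)<c-2\varepsilon$, it is NP-hard to distinguish $\operatorname{opt}(X)\ge c-\varepsilon$ from $\operatorname{opt}(X)\le \mathrm{ALG}_\Phi(c)+\varepsilon$.*

No convexity, monotonicity, or additivity is assumed. The results have two limitations. The exponent in the running time depends on $T$ and $\varepsilon$, so we do not propose the algorithm for practical use. Also, a weak perturbation can change moments arbitrarily, so the theorems do not settle the complexity of non-robust indices such as the kurtosis.

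### 1.4. Road map

Section 2 describes the algorithm, and Section 3 gives the matching reduction. Section 4 reviews earlier work. Section 5 deduces Theorems 1.1 and 1.2 and works out examples. Two appendices contain the remaining proofs.

### 1.5. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $A^*$ for the adjoint, $\preceq$ for the semidefinite order, and $\operatorname{ave}$ for an average over indices in $[n]=\{1,\dots,n\}$. The Wasserstein distance is $W_1$.

We use three elementary properties of the metric.

- **(D1)** It is convex in each argument, and $\operatorname{dist}\le W_1$.
- **(D2)** For $t>0$, the laws of $Y$ and $tY$ are within distance $|\log t|$.
- **(D3)** For each $\varepsilon>0$, the space of laws has a finite $\varepsilon$-net $\mathcal N_\varepsilon$ of finitely supported laws. There is also a finite set $\mathcal T_\varepsilon$ of functions bounded by one such that $\operatorname{dist}(\mu,\nu)\le\varepsilon+\sum_{f\in\mathcal T_\varepsilon}|\int f\,d(\mu-\nu)|$.

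Property (D3) follows from the boundedness of $\vartheta$, Kantorovich duality, and the Arzelà–Ascoli theorem.

## 2. A Universal Rounding Algorithm

Gaussian rounding of a semidefinite program controls the *expected* view. For a general index we need control of the view that is actually drawn. We obtain it by first removing the correlations among the rounded observations.

Fix a small $\varepsilon<1/T$, put $\eta=\varepsilon^2$, and let $\delta>0$ be sufficiently small in terms of $\varepsilon$ and $T$.

### 2.1. A Relaxation with Local Distributions

Identify a $p\times T$ matrix $V$ with a vector $v\in\mathbb R^{pT}$, and let $X_i$ be the linear map $v\mapsto V^*x_i$. The partial trace $\operatorname{ptr}$ is the linear map with $\operatorname{ptr}(vv^*)=V^*V$.

For $\nu\in\mathcal N_\varepsilon$, let $\mathcal K_\nu$ be the compact convex set of tuples $(m,W,\mu_1,\dots,\mu_n)$ such that:

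- $W\succeq mm^*$ and $\operatorname{ptr}W\preceq\mathbf I$;
- $\mu_i$ is a law on the grid $\eta\mathbb Z^T\cap[-\Lambda-1,\Lambda+1]^T$, with mean $X_im$ and second-moment matrix at most $X_iWX_i^*+\eta^2\mathbf I$;
- $\operatorname{dist}(\operatorname{ave}_i\mu_i,\nu)\le2\varepsilon$.

If $\mathcal L(X,V)$ is within $\varepsilon$ of $\nu$, then $V$ has a *lift* in $\mathcal K_\nu$. Take $m=v$ and $W=vv^*$, and let $\mu_i$ be the law obtained by rounding the coordinates of $X_iv$ to adjacent grid values, independently and without bias.

### 2.2. Removing Correlations

At a point of $\mathcal K_\nu$, define
$$\Sigma=W-mm^*,\quad K_{ij}=X_i\Sigma X_j^*,\quad K_i=K_{ii}+\eta^2\mathbf I,\quad R_{ij}=K_i^{-1/2}K_{ij}K_j^{-1/2}.$$
The block matrix $R=(R_{ij})$ is positive semidefinite, and $\|R_{ij}\|\le1$. We measure the remaining uncertainty by the potential
$$\Psi(\Sigma)=\log\det(\mathbf I+\Sigma)+\operatorname{ave}_{i,j}\log\det H_{ij},\qquad H_{ij}=\begin{bmatrix}2K_i&K_{ij}\\K_{ji}&2K_j\end{bmatrix}.$$
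This function is concave and increasing in $\Sigma$, so it is concave in $(m,W)$.

A *probe* is either a unit vector $\ell\in\mathbb R^{pT}$ or a vector
$$\ell=\operatorname{ave}_iX_i^*K_i^{-1/2}h_i\qquad\text{with }\|h_i\|\le1.\tag{2.1}$$
The *standard probes* are a top unit eigenvector of $\Sigma$ and the $nT$ vectors (2.1) with $h_i=R_{ij}e_t$, for $j\in[n]$ and $t\in[T]$.

When a standard probe has large variance, the algorithm guesses its value. Each guess has a bounded number of outcomes and lowers the potential by a fixed amount. Since the potential has logarithmic range, the search tree has polynomial size.

### 2.3. Rounding

Regard $m$ as a $p\times T$ matrix with polar decomposition $m=O\bar A$, where $\|O\|\le1$ and $\bar A\succeq0$. Put $\bar B=(\operatorname{ptr}\Sigma+\varepsilon\mathbf I)^{1/2}$. Given coefficients $(A,B_1,\dots,B_{T^2})$ as in (1.1), draw independent $\Xi_s\sim N(0,\Sigma)$, again regarded as matrices, and set
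$$V^\circ=OA+\sum\nolimits_s\Xi_s\bar B^{-1}B_s,\qquad V=V^\circ/\max\{1,\|V^\circ\|\}.\tag{2.2}$$

> **Algorithm 1: Decorrelated Gaussian Rounding**
>
> INPUT: An $n\times p$ matrix $X$; an accuracy $\varepsilon$.
>
> OUTPUT: A list of $p\times T$ matrices of norm at most one.
>
> For each $\nu\in\mathcal N_\varepsilon$, process the set $\mathcal K=\mathcal K_\nu$ as follows.
>
> 1. If $\mathcal K$ is empty, discard it. Otherwise, find a point $(m,W,\dots)$ that maximizes $\Psi$ over $\mathcal K$.
> 2. If some standard probe has $\ell^*\Sigma\ell\ge\delta$, choose one. For each $\beta\in\sqrt\delta\,\mathbb Z$ with $|\beta-\langle\ell,m\rangle|\le2\sqrt T+1$, process the set of points $(m',W',\dots)\in\mathcal K$ that satisfy
> $$\ell^*W'\ell-2\beta\langle\ell,m'\rangle+\beta^2\le\delta/2.\tag{2.3}$$
> 3. If there is no such probe, call $\mathcal K$ a *leaf*. For each tuple in an $(\varepsilon^2/\Lambda)$-net of the coefficients in (1.1), add $O(\log\Lambda)$ independent samples of (2.2) to the list.

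**Theorem 2.1.** *For fixed $T$ and $\varepsilon$, Algorithm 1 runs in polynomial time. With probability at least $0.99$, its output has the following property. For every view $\mu$ of $X$, there is a Gaussian model such that*

1. *the planted law is within $C\varepsilon$ of $\mu$, and*
2. *every null law is within $C\varepsilon$ of $\mathcal L(X,V)$ for some $V$ on the list.*

*The constant $C$ depends only on $T$.*

The proof appears in Appendix A.

### 2.4. Implementation of Algorithm 1

We analyze the algorithm as though its convex programs were solved exactly. The usual adjustment suffices in finite precision. Keep the constraint $W\succeq mm^*$ and the requirement that each $\mu_i$ be a law, and relax the other constraints by an exponentially small amount. Any set that contains a lift then contains a small ball in its affine hull. The ellipsoid method [10] therefore maximizes $\Psi$ over it to exponentially small error, and sets without such a ball may be discarded.

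Since $H_{ij}\succeq\eta^2\mathbf I$, the first two derivatives of $\Psi$ are polynomially bounded. Thus the first-order condition used in Appendix A also holds up to exponentially small error. The constraint errors are removed by recentering and slightly shrinking the variables of the model constructed there.

## 3. Hiding a Distribution in Gaussian Noise

We now show that every Gaussian model can be simulated by a reduction.

**Theorem 3.1.** *Fix a Gaussian model and $\varepsilon>0$. There is a deterministic polynomial-time map from 3-CNF formulas to data matrices with polynomially bounded rows that has the following properties.*

1. *If the formula is satisfiable, some view is within $\varepsilon$ of the planted law.*
2. *If the formula is unsatisfiable, every view is within $\varepsilon$ of a null law.*

### 3.1. The Starting Point

We use one result from complexity theory, due to Briët, Regev, and Saket [4], who build on [11]. It is the real case of their Section 3.1 and Lemmas 3.2–3.3, applied to the identity map $\ell_2^N\to\ell_\infty^N$. Their hypotheses hold because $\|y\|_\infty\le\|y\|_4\le\|y\|_2$.

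**Fact 3.2.** *For each $\delta>0$ there are an integer $N$ and a polynomial-time reduction that maps a formula to a finite set $U$ and a linear space $\mathcal H$ of functions $h:U\to\mathbb R^N$, normed by $\|h\|^2=\mathbb E_u\|h(u)\|^2$, such that:*

1. *if the formula is satisfiable, some $h_\star\in\mathcal H$ takes only standard basis vectors as values;*
2. *if it is unsatisfiable, then $\mathbb E_u\|h(u)\|_\infty\le\delta\|h\|$ for every $h\in\mathcal H$.*

Give $\Omega=U\times\{\pm1\}^N$ the uniform measure. For $\omega=(u,s)$, define $\xi(\omega)\in\mathcal H$ by $\langle\xi(\omega),h\rangle=\langle s,h(u)\rangle$. This random vector has mean zero and identity covariance.

For an unsatisfiable formula, the projections of $\xi$ are close to *mixtures* of Gaussians. The mixing variable $\|h(u)\|$ is uncontrolled, and such mixtures can be far from normal. Our task is to make the variance deterministic while planting an arbitrary law in the satisfiable case.

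We use two devices. Symmetric tensors hide the vertex $u$ among many decoys. Harmonic weights give a law of large numbers that holds uniformly under a first-moment bound.

### 3.2. A Polynomial with a Prescribed Law

Fix integers $L\ge2$ and $r\ge Q\ge1$. Let $\mathcal Z$ be the space of vectors in $\mathbb R^L$ with sum zero, with inner product $\langle z,z'\rangle=L^{-1}\sum_lz_lz'_l$. Let $G$ be standard normal in $\mathbb R^L$, and let $\hat l$ be the index of its largest coordinate. This index is uniform on $[L]$.

For $z\in\mathcal Z$, consider the Hermite expansion
$$z_{\hat l}=\sum_{k\in\mathbb N^L}\beta_k(z)\prod_{l}\frac{\mathrm{He}_{k_l}(G_l)}{k_l!}.\tag{3.1}$$
The coefficients are linear in $z$. They satisfy $\beta_0=0$ and $\sum_k\beta_k(z)^2/k!=\|z\|^2$.

**Lemma 3.3.** *Suppose that the numbers $\kappa_k$ vanish for $|k|>Q$ and are invariant under permutations of the entries of $k$. Then $\sum_k\kappa_k\beta_k(z)\beta_k(z')$ is a constant multiple of $\langle z,z'\rangle$.*

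*Proof.* Permuting $k$ and $z$ together preserves $\beta_k(z)$, so this bilinear form is permutation invariant. Extend it to $\mathbb R^L$ by orthogonal projection onto $\mathcal Z$. Its matrix is then a combination of the identity and the all-ones matrix, and the latter vanishes on $\mathcal Z$. ∎

For $j=(l,i)\in[L]\times[r]$, define the weight
$$w_j=(iH_r)^{-1/2},\qquad H_r=1+\tfrac12+\dots+\tfrac1r.$$
Let $\mathcal I$ be the family of subsets $I\subseteq[L]\times[r]$ with $1\le|I|\le Q$. The *type* $k(I)\in\mathbb N^L$ counts the elements of $I$ in each of the $L$ rows. Put
$$w_I=\prod\nolimits_{j\in I}w_j,\qquad c_I(z)=\beta_{k(I)}(z)\,w_I.$$
By Lemma 3.3, there are numbers $\lambda_d\ge0$ with
$$\sum\nolimits_{|I|=d}c_I(z)c_I(z')=\lambda_d\langle z,z'\rangle.\tag{3.2}$$

The sum of $w_I^2$ over sets of type $k$ is positive, is at most $1/k!$, and tends to $1/k!$ as $r\to\infty$. Hence $\sum_d\lambda_d\le1$, and each $\lambda_d$ either vanishes for all $r$ or is bounded away from zero. We omit the degrees with $\lambda_d=0$, for which all the coefficients $c_I$ vanish.

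### 3.3. The Random Observation

Set $K=r|\mathcal I|^2$, and apply Fact 3.2 with $\delta=1/(r|\mathcal I|)$. Draw the following objects independently and uniformly:

- one shared vertex $u\in U$;
- signs $\chi_j^{(a)}$ for $j\in[L]\times[r]$ and $a\in[N]$;
- for each $j$, a list $P_j$ of $K$ points of $\Omega$.

For $I\in\mathcal I$, define $\chi_I^{(a)}=\prod_{j\in I}\chi_j^{(a)}$, $s_I=(\chi_I^{(a)})_{a\in[N]}$, and $\omega_I=(u,s_I)$. The vectors $s_I$ are uniform and pairwise independent. Let $P_I$ be the concatenation of the lists $P_j$ with $j\in I$, and let $\xi(P_I)=\bigotimes_{\omega\in P_I}\xi(\omega)$. We write $P$ for the collection of all the lists.

In the Euclidean space $\mathcal E=\bigoplus_d\operatorname{Sym}^{dK+1}(\mathcal H)$, define
$$x(z)=\bigoplus_d\lambda_d^{-1/2}\sum_{|I|=d}c_I(z)\operatorname{Sym}\big(\xi(\omega_I)\otimes\xi(P_I)\big),$$
where $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. For fixed $L,Q,r$, both the sample space and $\dim\mathcal E$ have polynomial size.

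For $v=(v_d)\in\mathcal E$ and $|I|=d$, define $h_I^v\in\mathcal H$ by
$$\langle h_I^v,h\rangle=\lambda_d^{-1/2}\langle v_d,h\otimes\xi(P_I)\rangle\qquad(h\in\mathcal H).$$
This vector depends only on $P_I$, and $\mathbb E\|h_I^v\|^2=\|v_d\|^2/\lambda_d$. We have
$$\langle x(z),v\rangle=\sum\nolimits_Ic_I(z)\langle s_I,h_I^v(u)\rangle.\tag{3.3}$$
Pairwise independence and (3.2) give
$$\mathbb E\,x(z)=0,\qquad\mathbb E\,\langle x(z),v\rangle\langle x(z'),v'\rangle=\langle z,z'\rangle\langle v,v'\rangle.\tag{3.4}$$

### 3.4. Satisfiable Formulas

**Proposition 3.4.** *If the formula is satisfiable, there is a $v_\star\in\mathcal E$ with $\|v_\star\|\le1$ such that the law of the process $(\langle x(z),v_\star\rangle)_{z\in\mathcal Z}$ depends only on $L,Q,r$. As $r\to\infty$ and then $Q\to\infty$, its finite-dimensional laws converge in $W_1$ to those of $(z_{\hat l})_{z\in\mathcal Z}$.*

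*Proof.* Take $v_\star=\bigoplus_d\lambda_d^{1/2}h_\star^{\otimes(dK+1)}$. Each number $\pi_j=\prod_{\omega\in P_j}\langle\xi(\omega),h_\star\rangle$ is a sign. If $h_\star(u)=e_a$, then
$$\langle x(z),v_\star\rangle=\sum\nolimits_Ic_I(z)\prod\nolimits_{j\in I}\chi_j,\qquad\text{where }\chi_j=\pi_j\chi_j^{(a)}.$$
Given $u$ and $P$, the signs $\chi_j$ are independent and uniform.

The last sum equals $\sum_{|k|\le Q}\beta_k(z)\prod_le_{k_l}^{(l)}$, where $e_i^{(l)}$ is the $i$th elementary symmetric polynomial of the numbers $w_j\chi_j$ in row $l$. As $r\to\infty$, the power sums of these numbers converge in law to $(G_l,1,0,0,\dots)$. By Newton's identities, the variables $e_i^{(l)}$ converge jointly to the coefficients of $\exp(tG_l-t^2/2)$, which are $\mathrm{He}_i(G_l)/i!$.

The limit is therefore the truncation of (3.1) at degree $Q$. Now let $Q\to\infty$. Second moments are bounded by (3.4), so convergence in law implies convergence in $W_1$. ∎

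### 3.5. Unsatisfiable Formulas

The conditional variance of (3.3) is built from the random bilinear forms
$$F_k(v,v')=\sum\nolimits_{k(I)=k}w_I^2\,\langle h_I^v(u),h_I^{v'}(u)\rangle.$$
The main step in the reduction is to show that their values are nearly deterministic. We prove this in Appendix B.

**Lemma 3.5.** *For every formula, every type $k$, and every $v\in\mathcal E$ with $\|v\|\le2$,*
$$\operatorname{Var}\big(e^{-F_k(v,v)}\big)\le C/H_r,$$
*where $C$ depends only on $L$ and $Q$.*

**Proposition 3.6.** *Fix $L$, $Q$, and $q$. For each $r$, choose an unsatisfiable formula and vectors $v_1,\dots,v_q$ in the unit ball of the resulting space $\mathcal E$. Along a subsequence, their Gram matrices converge to a matrix $\Gamma$, and the process $(\langle x(z),v_\alpha\rangle)_{z,\alpha}$ converges in finite-dimensional laws to a centered Gaussian process with covariance*
$$\langle z,z'\rangle\,\Theta_{\alpha\alpha'},\qquad\text{where }0\preceq\Theta\preceq\Gamma.$$

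*Proof.* For $\|v\|\le2$, the variable $F_k(v,v)$ is nonnegative and has bounded mean. By Lemma 3.5 and polarization, we may pass to a subsequence along which the Gram matrices converge and each $F_k(v_\alpha,v_{\alpha'})$ converges in probability to a finite constant $\kappa_k(\alpha,\alpha')$.

Permuting the $L$ rows preserves the weights and the joint law of the lists. These constants are therefore invariant under permutations of $k$. Lemma 3.3 gives a symmetric matrix $\Theta$ with
$$\sum\nolimits_k\kappa_k(\alpha,\alpha')\beta_k(z)\beta_k(z')=\Theta_{\alpha\alpha'}\langle z,z'\rangle.$$

Fix $z_1,\dots,z_q\in\mathcal Z$, and put $g_I=\sum_\alpha c_I(z_\alpha)h_I^{v_\alpha}$. Then
$$\sum_\alpha\langle x(z_\alpha),v_\alpha\rangle=\sum_{a=1}^N\Big(\sum_I[g_I(u)]_a\,\chi_I^{(a)}\Big).\tag{3.5}$$
Given $u$ and $P$, the $N$ summands are independent and centered. Their total variance is
$$\sigma^2=\sum_I\|g_I(u)\|^2=\sum_{\alpha,\alpha',k}\beta_k(z_\alpha)\beta_k(z_{\alpha'})F_k(v_\alpha,v_{\alpha'}),$$
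which tends in probability to $\sum_{\alpha,\alpha'}\Theta_{\alpha\alpha'}\langle z_\alpha,z_{\alpha'}\rangle$.

Each summand is bounded by $\Delta=\sum_I\|g_I(u)\|_\infty$. Since $g_I$ belongs to $\mathcal H$ and is independent of $u$, Fact 3.2 yields
$$\mathbb E\Delta\le\delta\sum\nolimits_I\mathbb E\|g_I\|=O(1/r).$$
Lindeberg's theorem, applied conditionally, shows that (3.5) is asymptotically normal with the limiting variance. Because $x(z)$ is linear in $z$, every linear combination of the process has the form (3.5). The Cramér–Wold device gives the claimed convergence.

Finally, take $z_\alpha=t_\alpha z$ with $\|z\|=1$. Equation (3.4) and Fatou's lemma give $0\le t^*\Theta t\le t^*\Gamma t$. ∎

### 3.6. Proof of Theorem 3.1

Let $\theta$ range over the values of $(M,D)$. A small change in their probabilities moves the planted law and all null laws by a uniformly small amount, so we may assume that these probabilities are rational.

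For large $L$, we claim that there are orthonormal vectors $z^{\theta,1},\dots,z^{\theta,T}\in\mathcal Z$ such that the law of $(z_{\hat l}^{\theta,t})_{t\in[T]}$ approximates the law of $Z$ given $\theta$ arbitrarily well in $W_1$. To see this, choose $L-2T$ points $y_l$ from the support with nearly correct frequencies. Recenter and slightly shrink them, so that they sum to zero and
$$\mathbf I-L^{-1}\sum\nolimits_ly_ly_l^*=\sum\nolimits_{t=1}^Tb_tb_t^*$$
for some vectors with $\|b_t\|\le1$. Append the $2T$ points $\pm\sqrt{L/2}\,b_t$, at a cost of $O(L^{-1/2})$ in $W_1$. The resulting $L$ points have mean zero and identity covariance. Their $T$ coordinate vectors prove the claim.

The rows of $X$ list, with the correct multiplicities, the outcomes of the random vector
$$\Big(M,\ \Big(\sum\nolimits_{t'}D_{tt'}\,x(z^{\theta,t'})\Big)_{t\in[T]}\Big)\in\mathbb R^T\oplus\mathcal E^T,$$
where $\theta=(M,D)$ is independent of the objects in Section 3.3.

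A matrix $V$ consists of a $T\times T$ block $A$ and blocks $V_1,\dots,V_T$, where $V_t$ has columns $v_{tc}\in\mathcal E$. The condition $\|V\|\le1$ reads $A^*A+\sum_tV_t^*V_t\preceq\mathbf I$. Coordinate $c$ of the projected observation is
$$[A^*M]_c+\sum\nolimits_{t,t'}D_{tt'}\langle x(z^{\theta,t'}),v_{tc}\rangle.\tag{3.6}$$

For a satisfiable formula, take $A=A_0$ and $v_{tc}=[B_0]_{tc}v_\star$. By Proposition 3.4, we can fix $Q$ so that this view is within $\varepsilon/2$ of the planted law for all large $r$.

Suppose that, for arbitrarily large $r$, some unsatisfiable formula has a view farther than $\varepsilon/2$ from every null law. Apply Proposition 3.6 to the $T^2$ vectors $v_{tc}$, passing to a subsequence along which $A$ also converges. Factor
$$\Theta_{tc,\tilde t\tilde c}=\sum\nolimits_{s=1}^{T^2}[B_s]_{tc}[B_s]_{\tilde t\tilde c}.$$
Given $\theta$, the variables $\langle x(z^{\theta,t'}),v_{tc}\rangle$ converge jointly to $\sum_s[B_s]_{tc}[G_s]_{t'}$. The matrices $B_s$ do not depend on $\theta$, so (3.6) converges to $A^*M+\sum_sB_s^*DG_s$. Summing the diagonal blocks of $\Theta\preceq\Gamma$ gives $A^*A+\sum_sB_s^*B_s\preceq\mathbf I$. The limit is thus a null law, which is a contradiction.

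Hence one constant $r$ works for all formulas. The rows are polynomially bounded because $\|\xi(\omega)\|^2\le N|U|$. Express them in an orthonormal basis, and round each to a rational vector with error at most $\varepsilon/2$. This takes polynomial time and moves every view by at most $\varepsilon/2$. ∎

## 4. Previous Work

### 4.1. Projection-Pursuit PCA

Li and Chen [17] developed the statistical theory of projection-pursuit PCA, and Croux and Ruiz-Gazen [6] gave a widely used heuristic. McCoy and Tropp [18] obtained an approximation guarantee for the mean absolute deviation and pointed out the lack of rigorous algorithms for general scales. Naor, Regev, and Vidick [20] found constant-factor algorithms for two versions with several components. Karnin et al. [16] gave a bicriteria algorithm, and ruled out an approximation scheme, for the index $\min_i|\langle x_i,v\rangle|$.

Sharp NP-hardness results for several norm-based objectives appear in [4, 11]. Fact 3.2 comes from those papers, as does the idea of applying a central limit theorem across the labels.

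### 4.2. Universal Semidefinite Programs

The form of our theorems follows Raghavendra [21]. He showed that one semidefinite program is optimal for every constraint satisfaction problem, assuming the Unique Games Conjecture. His theorem concerns local constraints over a finite alphabet, and it does not cover a global Euclidean constraint or a nonlinear index. Our reduction does not use unique games.

Conditioning to remove global correlation is due to Barak, Raghavendra, and Steurer [1]; Raghavendra and Tan [22] used it to enforce cardinality constraints. Section 2.2 adapts this idea. We branch on a log-determinant potential because our variances may span $\log\Lambda$ scales, and logarithmically many levels of a hierarchy would take quasi-polynomial time.

### 4.3. Non-Gaussian Projections

For random data with a hidden non-Gaussian direction, there are statistical-query lower bounds [7] and reductions from lattice problems [5]. These results do not give NP-hardness. Montanari and Zhou [19] and Huang, Sellke, and Sun [12] study which projections of a random Gaussian cloud can be found efficiently. The latter work characterizes the one-dimensional laws that Lipschitz algorithms attain. Our results address the corresponding question for worst-case data and all polynomial-time algorithms.

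### 4.4. Other Sources

Bhattiprolu [2] samples at many scales to detect sparse vectors in a reduction for subspace distortion. Our harmonic weights are related in spirit, although we use them to make the variance concentrate. Laws of large numbers for weighted averages go back to Jamison, Orey, and Pruitt [14]. Hiding one question among many decoys is a familiar device in two-prover games [8].

## 5. Consequences

### 5.1. Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* Suppose that a model separates $\mathcal A$ from $\mathcal B$. Its null laws form a compact set. For small $\varepsilon$, the planted law and the null laws are therefore at least $2\varepsilon$ from the complements of $\mathcal A$ and $\mathcal B$, respectively. Theorem 3.1 gives NP-hardness.

Suppose that no model separates the sets, and apply Theorem 2.1 with error $\varepsilon/8$. In the Yes case, it supplies a model whose planted law is in $\mathcal A$. Some null law of this model lies outside $\mathcal B$, so some listed view is within $\varepsilon/8$ of the complement of $\mathcal B$. In the No case, every listed view is at least $\varepsilon$ from that complement. By (D3), a fixed finite table lets us compute this distance to within $\varepsilon/4$, which decides the problem. ∎

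*Proof of Theorem 1.2.* Choose the error in Theorems 2.1 and 3.1 so that it changes $\Phi$ by at most $\varepsilon/3$. If $\operatorname{opt}(X)\ge c+\varepsilon$, the model associated with an optimal view has planted value at least $c$. One of its null laws has value at least $\mathrm{ALG}_\Phi(c)$, and some listed view loses at most $\varepsilon/3$. Evaluate $\Phi$ to within $\varepsilon/3$ using a finite table, and return the best view.

For the second claim, apply Theorem 3.1 to a model that comes within $\varepsilon/3$ of the infimum defining $\mathrm{ALG}_\Phi(c)$. ∎

### 5.2. Hidden Pictures

**Corollary 5.1.** *Let $\mu$ be any non-Gaussian law on $\mathbb R^T$ with mean zero and covariance at most $\mathbf I$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish data with a view within $\varepsilon$ of $\mu$ from data whose every view is within $\varepsilon$ of some $N(0,\Theta)$ with $\Theta\preceq\mathbf I$.*

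*Proof.* Take $M=0$, $A_0=0$, and $D=B_0=\mathbf I$. Let $Z$ be the conditional expectation of $Y\sim\mu$ with respect to a sufficiently fine finite partition. The null laws are exactly the stated Gaussians, so Theorem 3.1 applies. ∎

By (3.4), these instances are already centered and sphered, apart from rounding and the zero columns. The covariance $\Theta$ can still be smaller than $\mathbf I$, because a few outlying observations may carry part of the variance.

### 5.3. High-Breakdown PCA

Let $T=1$, and let $S$ be a scale. Define its *threshold* to be the infimum of the $s\in(0,1)$ for which some model separates the interior of $\{S>1\}$ from the interior of $\{S<s\}$. If there is no such $s$, the threshold is one. In the sense of Theorem 1.1, a ratio $s$ below the threshold is tractable and a ratio above it is NP-hard.

Two standard scales are the median absolute deviation (MAD) and the scale $Q_n$ of [23]. As a functional, $Q_n$ is the first quartile of $|Y-Y'|$ for independent copies $Y,Y'$. We also consider an S-scale [24]. For $0<q<1$, put
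$$\rho(y)=\frac{|y|^q}{1+|y|^q},\qquad S_q(Y)=\inf\Big\{s>0:\min_c\mathbb E\rho\Big(\frac{Y-c}{s}\Big)\le\frac12\Big\}.$$
All three scales have breakdown point one half, and none requires centered data.

**Corollary 5.2.** *The MAD and $Q_n$ have threshold zero. The scale $S_q$ has threshold*
$$\kappa_q=\big(\mathbb E|G|^{-q}\big)^{-1/q}.$$

For example, $\kappa_{1/2}\approx0.338$, and $\kappa_q$ tends to about $0.53$ as $q\to0$.

*Proof.* Fix $s\in(0,1)$. All the separating models below have $M=0$, $a_0=0$, and $b_0=1$.

*The MAD.* Let $Z$ be a random sign. Let $D=0$ with probability $\frac12-\beta$ and $D=2$ otherwise. The planted law has MAD equal to $2$. Each null law has median zero and puts mass at least $\frac12-\beta+\frac12\mathbb P(2|G|<s)$ on $(-s,s)$. This exceeds $\frac12$ for small $\beta$. All the medians involved are unique, so the inequalities $S>1$ and $S<s$ persist under small perturbations.

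*The scale $Q_n$.* Put $\pi=(\frac14-\beta^2)^{1/2}$. Let $D=0$ with probability $\pi$. With probability $\beta$, let $D=2$ and let $Z$ be a sign. Otherwise, let $DZ$ be uniform on $\{\pm4,\pm6,\dots,\pm2k\}$, with $D$ its standard deviation. For large $k$, the planted law satisfies
$$\mathbb P(|Y-Y'|\le1)=\pi^2+\beta^2/2+O(1/k)<\tfrac14.$$
Every null law satisfies $\mathbb P(|Y-Y'|<s)\ge\pi^2+2\pi\beta\,\mathbb P(2|G|<s)$, which exceeds $\frac14$ for small $\beta$. Both strict inequalities define open sets.

*The scale $S_q$, with $s\le\kappa_q$.* The sets $\{S_q>1\}$ and $\{S_q<s\}$ are open. They are given by $\min_c\mathbb E\rho(Y-c)>\frac12$ and $\min_c\mathbb E\rho((Y-c)/s)<\frac12$.

For a normal variable $a+bG$ with second moment $\tau^2=a^2+b^2>0$, and for $t>0$,
$$\mathbb Ee^{-t(a+bG)^2}=(1+2tb^2)^{-1/2}e^{-ta^2/(1+2tb^2)}\le(1+2t\tau^2)^{-1/2}.$$
The right side equals $\mathbb Ee^{-t\tau^2G^2}$. Integrating against $t^{q/2-1}\,dt$ gives $\mathbb E|a+bG|^{-q}\le(\kappa_q\tau)^{-q}$. Thus $w=(\kappa_q\tau/|a+bG|)^q$ has mean at most one, and Jensen's inequality yields
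$$\mathbb E\rho\Big(\frac{a+bG}{\kappa_q}\Big)=\mathbb E\frac{\tau^q}{w+\tau^q}\ge\rho(\tau).\tag{5.1}$$

Given any model, compare its planted variable $Y$ with the null variable $Y_0=a_0M+b_0DG$. Fix $c$, condition on $(M,D)$, and let $\tau^2$ be the conditional second moment of $Y_0-c$. Since $\rho(\sqrt{\cdot})$ is increasing and concave, the conditional mean of $\rho(Y-c)$ is at most $\rho(\tau)$. By (5.1),
$$\mathbb E\rho((Y_0-c)/\kappa_q)\ge\mathbb E\rho(Y-c)\qquad\text{for every }c.$$
Hence no model separates the two sets.

*The scale $S_q$, with $s>\kappa_q$.* As $t\to\infty$,
$$t^q\,\mathbb E[1-\rho(tG/s)]\to(s/\kappa_q)^q>1,\qquad t^q(1-\rho(t))\to1.$$
For large $t$ we can therefore choose $\pi\le\frac23$ with $\pi\,\mathbb E\rho(tG/s)<\frac12<\pi\rho(t)$. Let $Z$ be a sign, and let $D=t$ with probability $\pi$ and $D=0$ otherwise. Taking $c=0$ shows that every null law has $S_q<s$.

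For the planted law, $\mathbb E\rho(Y-c)$ is concave in $c$ between consecutive atoms and increases away from their range, so its minimum occurs at an atom. Its value at $0$ is $\pi\rho(t)$, and its value at $\pm t$ is at least $(1-\pi/2)\rho(t)\ge\pi\rho(t)$. The planted law thus has $S_q>1$. ∎

## Appendix A. Proof of Theorem 2.1

In this appendix, $C$ depends only on $T$. We begin with the estimate that controls the search tree. Put $\psi(t)=t-\log(1+t)$.

**Lemma A.1.** *Suppose that $(m,W,\dots)$ maximizes $\Psi$ over a convex set $\mathcal K\subseteq\mathcal K_\nu$, and let $\ell$ be a probe at this point. Every $(m',W',\dots)\in\mathcal K$ satisfies*
$$|\langle\ell,m'-m\rangle|\le2\sqrt T,\qquad\Psi(\Sigma)-\Psi(\Sigma')\ge\psi\Big(\frac{|\ell^*(\Sigma'-\Sigma)\ell|}{T+1}\Big).$$

*Proof.* Let $d=m'-m$. Along the segment joining the two points, the covariance equals $(1-t)\Sigma+t\Sigma'+t(1-t)dd^*$. Optimality at $t=0$ gives
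$$\langle\nabla\Psi,\ \Sigma'-\Sigma+dd^*\rangle\le0,\tag{A.1}$$
where $\nabla\Psi=\nabla\Psi(\Sigma)\succeq0$. Direct differentiation shows that
$$\langle\nabla\Psi,\Sigma\rangle=\operatorname{tr}\big[(\mathbf I+\Sigma)^{-1}\Sigma\big]+\operatorname{ave}_{i,j}\operatorname{tr}\big[H_{ij}^{-1}(H_{ij}-2\eta^2\mathbf I)\big]\le3T.$$
Since $H_{ij}\preceq3\operatorname{diag}(K_i,K_j)$, we obtain
$$\tfrac43\operatorname{ave}_i\|K_i^{-1/2}X_id\|^2\le\langle\nabla\Psi,dd^*\rangle\le3T.$$
This proves the first claim for the probes (2.1). For unit probes, it follows from $\|m\|,\|m'\|\le\sqrt T$.

For the second claim, define
$$E_0=(\mathbf I+\Sigma)^{-1/2}(\Sigma'-\Sigma)(\mathbf I+\Sigma)^{-1/2},\qquad E_{ij}=H_{ij}^{-1/2}(H'_{ij}-H_{ij})H_{ij}^{-1/2}.$$
Then
$$\Psi(\Sigma)-\Psi(\Sigma')=\langle\nabla\Psi,\Sigma-\Sigma'\rangle+\operatorname{tr}\psi(E_0)+\operatorname{ave}_{i,j}\operatorname{tr}\psi(E_{ij}).$$
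The first term is nonnegative by (A.1). We have $\psi(t)\ge\psi(|t|)$ for $t>-1$, and $\psi$ is convex and increasing on $[0,\infty)$. The difference is therefore at least $\psi(\|E_0\|)+\psi(\operatorname{ave}_{i,j}\|E_{ij}\|)$.

For a unit probe, $|\ell^*(\Sigma'-\Sigma)\ell|\le(T+1)\|E_0\|$. For a probe (2.1), set $a_i=(K_i^{-1/2}h_i,0)$ and $b_j=(0,K_j^{-1/2}h_j)$. Both $a_i^*H_{ij}a_i$ and $b_j^*H_{ij}b_j$ are at most $2$, so
$$|\ell^*(\Sigma'-\Sigma)\ell|=\big|\operatorname{ave}_{i,j}a_i^*(H'_{ij}-H_{ij})b_j\big|\le2\operatorname{ave}_{i,j}\|E_{ij}\|.\qquad∎$$

We also need Gebelein's inequality [15, Ch. 10]. If $G,G'$ are jointly Gaussian standard normal vectors with cross-covariance $R$, and $|f|,|f'|\le1$, then $|\operatorname{Cov}(f(G),f'(G'))|\le\|R\|$.

*Proof of Theorem 2.1.*

**The tree.** The left side of (2.3) equals $\ell^*\Sigma'\ell+(\langle\ell,m'\rangle-\beta)^2$. Thus $\ell^*\Sigma'\ell\le\delta/2$ throughout each child. By Lemma A.1, the maximum of $\Psi$ drops by at least $\psi(\delta/(2T+2))$ at each level.

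We have $\operatorname{tr}\Sigma\le T$ and $\eta^2\mathbf I\preceq H_{ij}\preceq3(T\Lambda^2+\eta^2)\mathbf I$, so the values of $\Psi$ lie in an interval of length $C\log(\Lambda/\eta)$. The tree has depth $O(\log\Lambda)$ and bounded degree. It therefore has $\Lambda^{O(1)}$ nodes.

Given a view $\mu=\mathcal L(X,V_\star)$, choose $\nu\in\mathcal N_\varepsilon$ within $\varepsilon$ of it. Suppose that a branching node contains the lift of $V_\star$. By Lemma A.1, one of its guesses $\beta$ is within $\sqrt\delta/2$ of $\langle\ell,v_\star\rangle$, and the corresponding child contains the lift. Following these children, we reach a leaf.

**Correlations at a leaf.** The eigenvector probe gives $\|\Sigma\|<\delta$. Sum the inequalities for the other standard probes over $t$, and average over $j$. The result is $\operatorname{tr}(R/n)^3\le T\delta$. Since $\operatorname{tr}(R/n)\le T$, the Cauchy–Schwarz inequality for eigenvalues gives
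$$\operatorname{ave}_{i,j}\|R_{ij}\|_{\mathrm F}^2=\operatorname{tr}(R/n)^2\le T\sqrt\delta.\tag{A.2}$$

**The model.** Draw $i$ uniformly and $Y\sim\mu_i$. Define
$$M=O^*x_i,\qquad D=\bar B^{-1}K_i^{1/2},\qquad Z=K_i^{-1/2}(Y-X_im),$$
and set $(A_0,B_0)=(\bar A,\bar B)/\sqrt{1+\varepsilon}$. The law $\mu_i$ has mean $X_im$ and covariance at most $K_i$. Also, $\bar A^2+\bar B^2=\operatorname{ptr}W+\varepsilon\mathbf I$. So these objects form a Gaussian model. Its planted variable is $Y/\sqrt{1+\varepsilon}$, whose law is within $4\varepsilon$ of $\mu$ by (D2).

**The rounded view.** Fix coefficients as in (1.1), and let $\nu_0$ be the corresponding null law. With fresh standard normal vectors $g_s\in\mathbb R^T$, put
$$G_{is}=K_i^{-1/2}(X_i\Xi_s+\eta g_s),\qquad y_i=A^*O^*x_i+\sum\nolimits_sB_s^*\bar B^{-1}K_i^{1/2}G_{is}.$$
Let $\hat\nu$ be the law of $y_i$ given the $\Xi_s$, where $i$ is uniform. The noise $\eta g_s$ moves the projection by at most $C\eta/\sqrt\varepsilon$ on average, so $\hat\nu$ is within $C\varepsilon$ of $\mathcal L(X,V^\circ)$.

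For each $i$, the vector $(G_{is})_s$ is standard normal, and hence $\mathbb E\hat\nu=\nu_0$. Let $y'_j$ be formed with the same $\Xi_s$ and independent copies of the $g_s$. The underlying normal vectors of $y_i$ and $y_j'$ have cross-covariance $\mathbf I\otimes R_{ij}$. For $f\in\mathcal T_\varepsilon$, Gebelein's inequality and (A.2) give
$$\operatorname{Var}\int f\,d\hat\nu=\operatorname{ave}_{i,j}\operatorname{Cov}\big(f(y_i),f(y'_j)\big)\le\operatorname{ave}_{i,j}\|R_{ij}\|\le C\delta^{1/4}.$$
By (D3), $\mathbb E\operatorname{dist}(\hat\nu,\nu_0)\le\varepsilon+C|\mathcal T_\varepsilon|\delta^{1/8}$.

**Normalization.** We have
$$\mathbb E\,(V^\circ)^*V^\circ=A^*O^*OA+\sum\nolimits_sB_s^*\bar B^{-1}(\operatorname{ptr}\Sigma)\bar B^{-1}B_s\preceq\mathbf I.$$
As a Gaussian vector, $V^\circ$ has mean squared length at most $T$ and covariance of norm at most $T^2\delta/\varepsilon$. By the Gaussian Poincaré inequality [3], each entry of $(V^\circ)^*V^\circ$ has variance at most $C\delta/\varepsilon$. Thus $\mathbb E(\|V^\circ\|^2-1)_+\le C\sqrt{\delta/\varepsilon}$. By (D2), this also bounds the expected cost of the normalization in (2.2).

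For small enough $\delta$, we conclude that $\mathbb E\operatorname{dist}(\mathcal L(X,V),\nu_0)\le C\varepsilon$. By Markov's inequality, each sample is within $2C\varepsilon$ with probability at least one half. There are $\Lambda^{O(1)}$ pairs of a leaf and a net point, so $O(\log\Lambda)$ repetitions succeed for all of them with probability at least $0.99$.

Finally, $\|M\|$ and $\|D\|$ are at most $C\Lambda/\sqrt\varepsilon$. Replacing arbitrary coefficients by the nearest net point therefore moves the null law by at most $C\varepsilon$. ∎

## Appendix B. Proof of Lemma 3.5

In this appendix, $C$ depends only on $L$ and $Q$, and $[y]=\min\{1,|y|\}$. The harmonic weights enter through one estimate.

**Lemma B.1.** *For every $y\ge0$,*
$$\sum\nolimits_j[w_j^2y]^2\le\frac{2Ly}{H_r},\qquad\sum\nolimits_{I\in\mathcal I}[w_I^2y]^2\le\frac{2Le^Ly}{H_r}.$$

*Proof.* For $a\ge0$, we have $\sum_{i\ge1}[a/i]^2\le\int_0^\infty[a/t]^2\,dt=2a$. Taking $a=y/H_r$ proves the first bound. For the second, write each $I$ as $I'\cup\{j\}$ and apply the first bound with $w_{I'}^2y$ in place of $y$. Then use $\sum_{I'}w_{I'}^2\le\prod_j(1+w_j^2)\le e^L$. ∎

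*Proof of Lemma 3.5.* Fix the type $k$, and let $d=|k|$. Sums over $I$ now run over sets of this type. The function
$$f(\omega_0,\dots,\omega_{dK})=\lambda_d^{-1/2}\langle v_d,\ \xi(\omega_0)\otimes\dots\otimes\xi(\omega_{dK})\rangle$$
is symmetric, and $\mathbb Ef^2\le C$. Put
$$Y_I=f(\omega_I,P_I)=\langle s_I,h_I^v(u)\rangle,\qquad t_I=t(u,P_I)=\|h_I^v(u)\|^2.$$
Then $t_I=\mathbb E[Y_I^2\mid u,P]$, and the variable of interest is $F=\sum_Iw_I^2t_I$. The laws of $t_I$ and $Y_I$ do not depend on $I$, so Lemma B.1 gives
$$\sum\nolimits_I\mathbb E[w_I^2t_I]^2\le C/H_r,\qquad\sum\nolimits_I\mathbb E[w_I^2Y_I^2]^2\le C/H_r.\tag{B.1}$$
Here and below, the square is taken inside the expectation.

The variable $F$ is a function of the independent inputs $u$ and $(P_j)$. Let $D_j=\sum_{I\ni j}w_I^2t_I$, so that $F-D_j$ does not depend on $P_j$. Let $F'$ be obtained by resampling $u$. Since $|e^{-y}-e^{-y'}|\le[y-y']$ for $y,y'\ge0$, the Efron–Stein inequality [3] gives
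$$\operatorname{Var}(e^{-F})\le\sum\nolimits_j\mathbb E[D_j]^2+\mathbb E[F-F']^2.\tag{B.2}$$

**The lists.** Let $P_*$ be a fresh list, and define
$$\Upsilon=\sum\nolimits_{|I'|=d-1}w_{I'}^2\,t(u,P_*,P_{I'}),$$
where $I'$ ranges over all sets of size $d-1$. Then $\mathbb E\Upsilon\le C$. Replacing $P_j$ by $P_*$ preserves the law of $D_j$ and turns it into a partial sum of $w_j^2\Upsilon$. Hence Lemma B.1 gives
$$\sum\nolimits_j\mathbb E[D_j]^2\le\mathbb E\sum\nolimits_j[w_j^2\Upsilon]^2\le C/H_r.\tag{B.3}$$

**A symmetric proxy.** The function $t$ singles out the shared vertex, whereas $f$ does not. We therefore compare $F$ with
$$F^\circ=\sum\nolimits_Iw_I^2Y_I^2\qquad\text{and}\qquad\tilde F=\sum\nolimits_IA_I,\quad A_I=[w_I^2Y_I^2].$$
Given $u$ and $P$, the $Y_I$ are pairwise independent Rademacher sums with fourth moments at most $3t_I^2$. Therefore
$$\mathbb E\big((F^\circ-F)^2\mid u,P\big)\le2\sum\nolimits_Iw_I^4t_I^2.$$
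Truncating at one and using (B.1), we find that
$$\mathbb E[F^\circ-F]^2\le2\sum\nolimits_I\mathbb E[w_I^2t_I]^2\le C/H_r.$$
Also, $\mathbb P(F^\circ\ne\tilde F)\le\sum_I\mathbb EA_I^2\le C/H_r$. Thus
$$\mathbb E[F-\tilde F]^2\le C/H_r.\tag{B.4}$$

**The shared vertex.** Resample $u$ and all the signs $\chi$, keeping the lists fixed. Mark the new variables with primes, and put $\Delta_I=A_I-A'_I$. By (B.1),
$$\sum\nolimits_I\mathbb E\Delta_I^2\le C/H_r.\tag{B.5}$$

Now take $I\ne J$. These sets have equal size, so $P_{I\setminus J}$ contains at least $K$ points $\omega_1,\dots,\omega_K$. Write $\omega_0=\omega_I$. The variable $A_I$ is a symmetric function of the independent uniform points $(\omega_I,P_I)$, and it is bounded by one. The $K+1$ variables
$$\mathbb E(A_I\mid P_{I\cap J},\omega_i)-\mathbb E(A_I\mid P_{I\cap J}),\qquad i=0,\dots,K,$$
are projections of $A_I$ onto mutually orthogonal subspaces of $L^2$. By symmetry they have equal norms. Bessel's inequality shows that each has norm at most $K^{-1/2}$.

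Let $\mathcal G$ be generated by $u,\chi,u',\chi'$, and $P_{I\cap J}$. Then $\mathbb E(\Delta_I\mid\mathcal G)$ is the difference of two copies of the variable with $i=0$, so its $L^2$ norm is at most $2K^{-1/2}$. The same holds for $\Delta_J$. Given $\mathcal G$, the variables $\Delta_I$ and $\Delta_J$ depend on disjoint lists and are independent. It follows that
$$|\mathbb E\,\Delta_I\Delta_J|\le4/K.$$
Together with (B.5) and the choice $K=r|\mathcal I|^2$, this yields
$$\mathbb E(\tilde F-\tilde F')^2\le C/H_r+4/r.$$

Apply (B.4) to both copies to obtain $\mathbb E[F-F']^2\le C/H_r$. Substituting this bound and (B.3) into (B.2) completes the proof. ∎
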